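# Sharp Thresholds for the Well-posedness of Optimal Trading and Internalization in a Symmetric Limit Order Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2014) proved that four trading algorithms in an event-driven limit order book have finite values when order intensities are bounded and the trader respects price caps. This paper determines how far that result extends as the intensity bound and the upper cap are lifted. The book is symmetric, and the reward is cash plus a function of the inventory that grows at most linearly and falls at most quadratically. Let orders arrive within a spread $s$ at rate $\theta(s)$, and let the dark pool intensity be bounded. The value stays bounded at every horizon if and only if $\theta(s)=o(s^2)$ for a regular trader's price switching, and if and only if $\theta(s)=o(s)$ for the other three algorithms. For $\theta(s)\sim\kappa s$ and rewards of linear growth, the critical horizon of these three is exactly $(1+2\sqrt2+\frac14\log2)/\kappa$, and we extend this formula to asymptotically linear dark pool intensities. For power-law intensities below the thresholds, we find the order of growth of each value in the horizon.

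**Keywords and Phrases:** Limit order book, internalization, price switching, well-posedness, price manipulation, dark pool.

## 1 Introduction

### 1.1 Overview

A trader who moves prices may be able to earn an unlimited amount from his own impact, and then his optimization problem is ill-posed. Huberman and Stanzl (2004) traced such profits to nonlinear permanent impact. Gatheral (2010) extended the analysis to impact that decays.

In block-shaped books of the kind introduced by Obizhaeva and Wang (2013), a spread that widens with trading is a known remedy. Fruth, Schöneborn and Urusov (2014) proved that it excludes price manipulation in their model. Bank and Voß (2019) let the bid and ask revert to each other at a speed proportional to the spread, and obtained nonnegative convex liquidity costs at every horizon. A dark pool can have the opposite effect. Klöck, Schied and Sun (2017) showed that adding one to the Almgren–Chriss model creates manipulation, depending on the parameters and on the horizon.

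Event-driven models, such as those of Cont and de Larrard (2013) and Cont, Kukanov and Stoikov (2014), derive price changes from the queues at the best quotes. Li (2014) studied optimal trading in such a book with a dark pool. The trader is either regular or internalizing, and he uses either mixed or price switching strategies. Theorem 4.1 there bounds the values by a quantity of order $T^4$ in the horizon $T$, with a constant depending on the price caps and on the maximal intensities.

### 1.2 This paper

We ask when Li's values are bounded uniformly in these restrictions. The question is prompted by Section 2.2 of that paper, which simulates the uncontrolled book with the unbounded intensity $\theta(s)=s/2$. A linear intensity is also the event-driven counterpart of the resilience in Bank and Voß (2019), so one might expect it to be harmless.

The following heuristic shows why it is not. To carry the price $n$ ticks in time $T$, the trader holds the spread at a width $s$ with $\theta(s)T\approx n$, and pays about $ns$. If he can fill part of a level, he sells about $n$ shares along the way without impact, and earns about $n^2$. If he must fill whole levels, he can exploit only the fluctuations of their sizes. With queue volatility $\sigma$, these amount to about $\sigma\sqrt{nT}$ shares. The two break-even conditions are
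$$\theta(s)T\approx s\qquad\text{and}\qquad \sigma\sqrt{\theta(s)}\,T\approx s.$$

Section 2 describes the model and Section 3 states the results. Section 4 proves upper bounds over all strategies, and Section 5 constructs strategies for the lower bounds.

For symmetric books and the rewards in Assumption 2.1, our contributions are the following.

(1) With a bounded dark pool intensity, we give a **necessary and sufficient condition** on $\theta$ for each value to stay bounded at all horizons. No monotonicity or regularity of $\theta$ is assumed.

(2) For asymptotically linear intensities and rewards of linear growth, we compute the **critical horizon** in closed form. It does not depend on the internalization premium, the queue volatility or the depth.

(3) For power-law intensities below the thresholds and a bounded dark pool intensity, we find the **growth exponents** that replace Li's exponent four.

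To our knowledge, such thresholds have not been obtained before for an event-driven book. The principle of pushing the price with high impact and unwinding with low impact goes back to Huberman and Stanzl (2004). Timing trades by queue size is the selective liquidity taking surveyed by Bouchaud, Farmer and Lillo (2009).

## 2 The order book and the optimal trading problem

This section recalls the model of Li (2014), with equal parameters on the two sides.

### 2.1 Dynamics of the book

The tick size is one. Volume is measured so that every level behind the best quotes holds one share. Thus our $\sigma>0$ is Li's $\sigma/\Delta$. The quotes are $P^a,P^b$, the volumes at the quotes are $Q^a,Q^b$, and the spread is $S=P^a-P^b$. Initially $Q^a=Q^b=1$, and $P^a(0)>P^b(0)\ge2$ are integers. Let $\theta,\lambda:\mathbb N\to[0,\infty)$ with $\theta(1)=0$. Each side $i=a,b$ evolves as follows.

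(1) Between price changes, $Q^i$ moves as $\sigma W^i$ less the trader's fills. Here $W^a,W^b$ are independent standard Brownian motions.

(2) When $Q^i$ reaches zero, the level is *depleted*. The quote moves one tick outward, and $Q^i$ restarts from one.

(3) *Arrivals* are counted by $N^i$, with intensity $\theta(S(t-))$. An arrival creates a level of one share, one tick inside the quote. If the trader fills all of it at once, the old level is again the best one and keeps its volume. Otherwise the old level is *reset* to one share.

(4) Dark pool events are counted by $H^i$, with intensity $\lambda(S(t-))$. At a jump of $H^a$ (of $H^b$), a posted hidden order buys (sells) one share at the mid price just before the jump. Only one hidden order is posted at a time.

The four counting processes are driven by independent Poisson noises, independent of $W^a$ and $W^b$.

### 2.2 The four algorithms

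A regular trader with a *mixed* strategy fills arbitrary adapted amounts, continuously or in blocks, in order of price priority. With a *price switching* strategy he fills only whole levels before time $T$. An *internalizer* of either kind may in addition fill a fraction of the old level at an arrival, paying a premium $\epsilon\ge0$ per share.

We assign **type $\iota=0$** to regular price switching, and **type $\iota=1$** to the other three algorithms, with any fixed $\epsilon$.

Apart from the premium, each displayed share is traded at the price of its level. Where Li's compact cash formulae disagree with this rule, as in the sign of the depth term on the bid side, we follow the rule.

The trader may fill only ask levels below a cap $\bar p^a$ and bid levels above a floor $\underline p^b$. Hidden purchases require $P^b<\bar p^a$, and hidden sales require $P^a>\underline p^b$.

### 2.3 The value without restrictions

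Cash $C$ and inventory $I$ start from zero. The reward is $\xi=C(T)+F(I(T))$.

**Assumption 2.1** *The function $F$ is measurable, and $-c(1+z^2)\le F(z)\le c(1+|z|)$ for some constant $c$.*

This assumption is in force throughout. It covers Li's first two criteria, namely a linear valuation of the inventory and an absolute or quadratic penalty for missing a target. We say that $F$ has *linear growth* if $|F(z)|\le c(1+|z|)$.

**Definition 2.1** *For an algorithm and an integer $K>P^a(0)$, let $V_K(T)$ be the supremum of $\mathbb E\xi$ when $\bar p^a=K$, $\underline p^b=1$, and the intensities are*
$$\theta_K(s)=\theta(s\wedge K),\qquad \lambda_K(s)=\lambda(s\wedge K).$$
*Put $\overline V(T)=\sup_KV_K(T)$.*

Each $V_K$ is the value of a problem with price caps and bounded intensities, as in Li (2014).

## 3 Well-posedness of the problem

This section states the results. Whenever we assert $\overline V(T)=\infty$, the proof gives $V_K(T)\to\infty$ as $K\to\infty$. Put
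$$\tau_0=1+2\sqrt2+\tfrac14\log2=4.0017\ldots$$

**Theorem 3.1** (thresholds) *Let $\lambda$ be bounded, and put*
$$\kappa_1=\limsup_{s\to\infty}\frac{\theta(s)}s,\qquad \kappa_2=\limsup_{s\to\infty}\frac{\theta(s)}{s^2}.$$

*(1) For type 1, $\overline V(T)$ is finite if $\kappa_1T<\tau_0$ and infinite if $\kappa_1T>7$. If $F$ has linear growth, $7$ can be replaced by $1+\sqrt{10}=4.162\ldots$*

*(2) For type 0, $\overline V(T)$ is finite if $\sigma\sqrt{\kappa_2}\,T<1/3$ and infinite if $\sigma\sqrt{\kappa_2}\,T>32$.*

*Hence $\overline V(T)$ is finite for all $T$ if and only if $\theta(s)=o(s)$ for type 1, and if and only if $\theta(s)=o(s^2)$ for type 0.*

The next theorem allows an unbounded dark pool intensity. For $\rho\ge0$, put
$$p=1-\frac\rho2,\qquad q=1+\iota+\frac\rho2,\qquad \gamma=q-p=\iota+\rho.$$
When $\gamma>0$, define $\tau=\tau(\iota,\rho)$ in three cases.

(I) If $5\rho\le8-\iota$, equivalently $q\le9p$, then
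$$\tau=\frac{\sqrt q+\sqrt p}{\sqrt q-\sqrt p}+\frac14\log\frac qp-\frac{2q}{1+\gamma}.$$

(II) If $5\rho>8-\iota$ and $\iota\rho^2\le28$, then
$$\tau=\frac{1+w}{2w}-\frac12\log w-\frac{2q}{1+\gamma},\qquad w=\sqrt{2\gamma/q}-1.$$

(III) If $\iota=1$ and $\rho^2>28$, then
$$\tau=-\frac12\log w,\qquad w=1+\frac{\rho-\sqrt{\rho^2+8}}2.$$

In particular, $\tau(1,0)=\tau_0$.

**Theorem 3.2** (critical horizon) *Suppose that $\theta(s)/s\to\kappa\in(0,\infty)$, that $\lambda(s)/\theta(s)\to\rho\in[0,\infty)$, and that $F$ has linear growth. For an algorithm of type $\iota$ with $\iota+\rho>0$, the value $\overline V(T)$ is finite if $\kappa T<\tau(\iota,\rho)$ and infinite if $\kappa T>\tau(\iota,\rho)$.*

Below, $\asymp$ means that the ratio of the two sides eventually stays between positive constants.

**Theorem 3.3** (growth in the horizon) *Let $\lambda$ be bounded and $\theta(s)\asymp s^\alpha$. As $T\to\infty$,*

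*(1) $\overline V(T)\asymp T^{2/(1-\alpha)}$ for type 1, if $0<\alpha<1$;*

*(2) $\overline V(T)\asymp T^{(4+\alpha)/(2-\alpha)}$ for type 0, if $0<\alpha<2$.*

For these intensities, a bound of order $T^4$ holds uniformly in $K$ exactly when $\alpha\le1/2$ for type 1 and $\alpha\le4/5$ for type 0.

Proposition 5.1 of Li (2014) uses regular price switching as a lower bound for regular mixed trading. Theorem 3.1 shows that this bound can miss by an arbitrary amount at a fixed horizon.

**Corollary 3.1** *Let $\lambda$ be bounded, $\theta(s)=o(s^2)$ and $\kappa_1T>7$. As $K\to\infty$, the regular trader's price switching value stays bounded, while his mixed trading value tends to infinity.*

**Remark 3.1** Take Li's simulated intensity, $\theta(s)=s/2$ for $s\ge2$, with $\lambda$ bounded and $F$ of linear growth. The critical horizon for type 1 is $8.0034\ldots$, whereas the simulation runs to $T=600$. The regular price switching value is finite at every horizon and has order $T^5$.

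**Remark 3.2** We do not decide what happens at the critical horizon itself. For quadratic penalties, and for type 0 with quadratic intensities, we locate that horizon only between the constants of Theorem 3.1. Asymmetric books and Li's third criterion, which values inventory at the terminal quotes, are not covered.

## 4 Upper bounds of the value

This section will bound the expected reward by a functional of the price path, and then maximize the functional. Fix $K$ and an admissible strategy. The letter $c$ denotes constants independent of $K$ and the strategy. They are also independent of $T$ unless stated otherwise.

### 4.1 Accounting for the cash

Put $y^a=P^a$ and $y^b=-P^b$. On either side, trading one share at a level with coordinate $y$ changes the cash by $-y$. A depletion raises $y^i$ by one, and an arrival lowers it by one. An arrival filled at once counts as an arrival followed by a depletion. With $\phi(y)=y(y-1)/2$, telescoping gives
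$$\sum_{\text{levels depleted on side }i}y=\phi(y^i(T))-\phi(y^i(0))+\int_0^T(y^i(t-)-1)\,dN^i(t).\tag{4.1}$$
This plays the role of the cost decomposition in Lemma 2.1 of Bank and Voß (2019).

To treat upward and downward excursions together, define the reflected quotes
$$a_t=\max(y^a(t),y^b(t)),\qquad b_t=a_t-S(t).$$
Since $y^a+y^b=S\ge1$, we have $a_t\ge1$, $|y^i(t)|\le a_t$, and $y^a(t)^-+y^b(t)^-=b_t^+$. The absolute value of the mid price is $(a_t+b_t)/2$. Set
$$n_t=\int_0^t\theta_K(S(r))\,dr,\qquad n=n_T,\qquad R=a_T+n,$$
$$D=P^a(0)+2\max_i\sup_{t\le T}|N^i(t)-n_t|,\qquad Y=R+2D.$$
The coordinate $y^i$ decreases only at arrivals. Comparing its value at $t$ with those at $T$ and at $0$ gives
$$a_t\le R-n_t+D,\qquad b_t\le n_t+D.\tag{4.2}$$

A *batch* is born when a level with a fresh unit volume becomes the best level. It lives until that level is depleted or reset, possibly for zero time. Let $m^i$ be the number of batches on side $i$. Let $X_j$ be the increment of the relevant $W^i$ during the life of batch $j$, up to time $T$. Put $\Sigma=\sum_j|X_j|$, summing over both sides.

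The process $a$ can exceed $K$ only through depletions of batches that the trader may not touch. Each of these requires $\sigma W^i$ to fall by one. The number of such falls on disjoint subintervals of $[0,T]$ has all moments, and hence so does $\sup_ta_t$ for fixed $K$.

Side $i$ has $N^i(T)+y^i(T)-y^i(0)$ depletions. Therefore
$$m^a+m^b\le2+2N^a(T)+2N^b(T)+S(T)\le4Y.\tag{4.3}$$
By (4.2), every batch has a coordinate of absolute value at most $Y$.

**Lemma 4.1** *There is a random variable $\Xi\ge1$, each of whose moments is bounded independently of $K$, $T$ and the strategy, such that*
$$D\le\Xi(1+n)^{2/3},\qquad \Sigma\le\sqrt T\left(\sqrt{8Y}+\Xi Y^{1/4}\right).$$

**Proof.** By a time change, $N^i(t)=\tilde N^i(n_t)$ for a standard Poisson process $\tilde N^i$, possibly on an enlarged space. For $h\ge2$, Doob's inequality bounds the $L^h$ norm of $\sup_{x\le2^l}|\tilde N^i(x)-x|$ by $c_h2^{l/2}$. The sum of these suprema over $l\ge0$, with weights $2^{-2l/3}$, thus has all moments. This proves the first bound.

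For the second, fix an integer $m\ge1$ and put $x_0=\sqrt{T/m}$. Let $f(x)=x^2/(2x_0)$ for $|x|\le x_0$, and $f(x)=|x|-x_0/2$ otherwise. Then $f(x)\ge|x|-x_0/2$, $|f'|\le1$, and $f''\le1/x_0$ almost everywhere.

Apply Itô's formula during each life on side $i$. The lives have disjoint interiors, so
$$\sum_jf(X_j)\le \frac T{2x_0}+M_m,$$
where $M_m$ is an integral against $W^i$ with integrand bounded by one. On $\{m^i=m\}$ it follows that $\sum_j|X_j|\le\sqrt{mT}+M_m$. For $h>4$,
$$\mathbb E\sup_m\left(\frac{|M_m|}{m^{1/4}\sqrt T}\right)^h\le c_h\sum_mm^{-h/4}<\infty.$$
Add the two sides and use (4.3). $\square$

**Proposition 4.1** *For an algorithm of type $\iota$,*
$$\mathbb E\xi\le\mathbb E\left[J+3\sigma\sqrt T\,R^{3/2}+cR+c\int_0^T\lambda_K(S)\,dt\right]+c(1+\sqrt T),\tag{4.4}$$
*where*
$$J=\int_0^T\left[(\iota b_t^+-S)\,\theta_K(S)+\frac{a_t+b_t}2\,\lambda_K(S)\right]dt-\frac12a_T^2.$$

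**Proof.** The trader takes at most $1+\sigma X_j$ shares from batch $j$, with equality if it is depleted. A trader of type 0 takes nothing from a batch that is reset. Resets occur only at arrivals, and two batches remain at time $T$. Since premiums are nonnegative, the cash from displayed orders is at most
$$-\sum_{\text{depleted levels}}y+\iota\sum_i\int_0^Ty^i(t-)^-\,dN^i(t)+2Y+\sigma Y\Sigma.$$
Insert (4.1) and use $\sum_i\phi(y^i(T))\ge a_T^2/2-a_T$. In expectation we may replace $dN^i$ by $dn_t$, because $\theta_K$ is bounded and $\sup_ta_t$ is integrable.

The expected cash from hidden orders is at most $\mathbb E\int_0^T\frac12(a_t+b_t)\lambda_K(S)\,dt$. Also
$$|I(T)|\le4Y+\sigma\Sigma+H^a(T)+H^b(T).$$
Assumption 2.1 now gives
$$\mathbb E\xi\le\mathbb E\left[J+\sigma(Y+c)\Sigma+cY+c\int_0^T\lambda_K(S)\,dt\right].$$
Since $1+n\le R$, Lemma 4.1 and Young's inequality give $Y\le(1+\delta)R+c_\delta\Xi^3$ for every $\delta>0$. As $\sqrt8<3$, they also give $(Y+c)\Sigma\le\sqrt T(3R^{3/2}+c\Xi^6)$. This proves (4.4). $\square$

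### 4.2 Solving the deterministic problem

When $\lambda=\rho\theta$, the integrand of $J$ with respect to $dn_t$ is
$$g(a,b)=\iota b^++\frac\rho2(a+b)-(a-b).$$
It equals $qb-pa$ for $b\ge0$. We shall see that the extremal paths under (4.2), normalized by $R=1$ and $D=0$, have the following form.

**Definition 4.1** (three-phase path) *Let $0<w\le v\le1$ and $w<A\le(1+w)/2$. For $0\le u\le1-A$, put*
$$s(u)=\max\{w,\min(v,1-2u)\},\qquad b(u)=\min\{u,1-u-s(u)\},\qquad a(u)=b(u)+s(u).$$

Both quotes first rise with spread $v$. The spread then closes from $v$ to $w$. Finally both quotes fall with spread $w$, until the ask reaches $A$. Direct integration gives the *duration*
$$\Theta:=\int_0^{1-A}\frac{du}{s(u)}=\frac1{2v}+\frac1{2w}+\frac12\log\frac vw-\frac Aw\tag{4.5}$$
and the *payoff*
$$\begin{aligned}\Pi&:=\int_0^{1-A}g(a(u),b(u))\,du-\frac{A^2}2\\&=\frac q4(1-2w-w^2)-\frac p4(1+2v-v^2)+qAw-\frac{1+\gamma}2A^2.\end{aligned}\tag{4.6}$$

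**Lemma 4.2** *Suppose $\gamma>0$.*

*(1) For every $\tau'>\tau$, some three-phase path has $\Pi>0$ and $\Theta<\tau'$.*

*(2) There is $\nu>0$ such that the function*
$$G(u)=\sup\left\{g(a,b)-\frac\nu{a-b}:\ b<a\le1-u,\ b\le u\right\}$$
*is continuous and satisfies*
$$\int_0^uG(x)\,dx-\frac12(1-u)^2\le-\nu\tau,\qquad0\le u\le1.\tag{4.7}$$

**Proof.** Step **1.** (the critical path) In case (I), take
$$v=\frac{\sqrt{q/p}-1}2,\qquad w=\frac{1-\sqrt{p/q}}2,\qquad A=\frac{2qw}{1+\gamma}.$$
Then $w\le v\le1$ and $w\le1/3$. Since $1<2q/(1+\gamma)\le2$, we have $w<A\le2w\le(1+w)/2$.

In case (II), take $v=1$, the number $w\in(1/3,1)$ from the definition of $\tau$, and $A=2qw/(1+\gamma)$. Write $d=1+\iota$. The requirement $A\le(1+w)/2$ is equivalent to
$$w\le\frac{d+\rho}{3d+\rho},\tag{4.8}$$
that is, to $(\iota+\rho)(3d+\rho)^2\le(2d+\rho)^3$. This always holds for $\iota=0$. For $\iota=1$ it reduces to $\rho^2\le28$.

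In case (III), take $v=1$, the number $w$ from the definition of $\tau$, and $A=(1+w)/2$. Here $w$ is the smaller root of $x^2-(2+\rho)x+\rho-1$. This polynomial equals $-2$ at $x=1$, and equals $2(\rho^2-28)/(6+\rho)^2>0$ at $x=(2+\rho)/(6+\rho)$. Hence
$$\frac{2+\rho}{6+\rho}<w<1.\tag{4.9}$$

In each case, substitution in (4.5) and (4.6) gives $\Theta=\tau$ and $\Pi=0$. Define
$$\nu=w\big((1+\gamma)A-qw\big).$$
In case (I), $\nu=qw^2=pv^2$. In case (II), $\nu=qw^2>p$. In case (III), $\nu=w(1-w+\rho/2)$, and (4.9) gives $p<0<\nu<qw^2$.

Since $\partial\Pi/\partial A=-\nu/w<0$, a small decrease of $A$ proves (1).

Step **2.** (pointwise optimality) Define $G_1$ as $G$, with $qb-pa$ in place of $g$. It is finite and concave on $\mathbb R$, being a partial maximum of a concave function over a convex set.

For a given spread $s=a-b$, the best choice is $b=\min(u,1-u-s)$. The resulting function of $s$ is concave. Its derivative is $\nu/s^2-p$ for $s<1-2u$ and $\nu/s^2-q$ for $s>1-2u$. The relations for $\nu$ in Step 1 show that the critical path attains $G_1(u)$ for $0\le u\le u^*:=1-A$.

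By the definition of $\nu$, the concave function $G_1(u)+1-u$ vanishes at $u^*$. Its value at zero is $1-pv-\nu/v$, which is positive in each case:

- In case (I), $pv+\nu/v=\sqrt{pq}-p\le q/4<1$.
- In case (II), the value is $\rho/2-qw^2$. It is positive by (4.8), because $(2d+\rho)(d+\rho)^2<\rho(3d+\rho)^2$ for $\rho\ge d/2$.
- In case (III), the value is $(1-w)(\rho/2-w)>0$.

Thus $G_1(u)+1-u$ is nonnegative on $[0,u^*]$ and nonpositive on $[u^*,1]$.

Step **3.** (negative bids) If $\iota=0$, then $G=G_1$. If $\iota=1$, then $G=\max(G_0,G_1)$, where $G_0$ is the finite concave function defined with $(q-1)b-pa$.

In the latter case put $\bar s=\sqrt{\nu/(q-1)}$. Since $1+\gamma=2(q-1)$,
$$\nu\le(q-1)(2Aw-w^2)\le(q-1)A^2,$$
so $\bar s\le A$. As in Step 2, $G_0(u)$ has a maximizer with $b=\min(u,1-u-\bar s)$. For $0\le u\le1-\bar s$ this bid is nonnegative, and so $G_0(u)\le G_1(u)$. For $u\ge1-\bar s$,
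$$G_0(u)=\rho(1-u)-2\sqrt{\nu(q-1)},$$
which is nonincreasing.

For both types, therefore, $G=G_1$ on $[0,u^*]$ and $G(u)+1-u\le0$ on $[u^*,1]$. The left side of (4.7) is maximal at $u^*$, where it equals $\Pi-\nu\Theta=-\nu\tau$. $\square$

### 4.3 Proofs of the upper bounds

**Proof of finiteness in Theorems 3.1(1) and 3.2.** Here constants may depend on $T$. For Theorem 3.1(1), set $\rho=0$. In both theorems there are $\kappa',c_0>0$ with $\kappa'T<\tau$ such that, for all $s$, $K$ and $\delta>0$,
$$\theta_K(s)\le\kappa'(s+c_0),\qquad \lambda_K(s)\le(\rho+\delta)\theta_K(s)+c_\delta.$$
Put $L=Y+c_0$ and $u_t=(n_t+D)/L$. Since $g$ is Lipschitz,
$$J\le\int_0^Tg(a_t+c_0,b_t)\,dn_t-\frac12a_T^2+\delta L^2+c_\delta L.$$
By (4.2), the pair $(a_t+c_0,b_t)/L$ is feasible for $G(u_t)$. Homogeneity of $g$ gives
$$g(a_t+c_0,b_t)\le L\,G(u_t)+\frac{\nu L^2}{S(t)+c_0}.$$
We have $\int_0^Tdn_t/(S(t)+c_0)\le\kappa'T$, $u_0=D/L$, and $1-u_T=(a_T+D+c_0)/L$. As $G$ is bounded on $[0,1]$, inequality (4.7) yields
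$$J\le-\big(\nu(\tau-\kappa'T)-\delta\big)L^2+c_\delta DL.$$
Choose $\delta=\nu(\tau-\kappa'T)/2$. By Lemma 4.1, the quantity inside the expectation in (4.4) is at most
$$-\delta L^2+c\,\Xi L^{5/3}\le c\,\Xi^6.$$
Its expectation is bounded uniformly in $K$ and the strategy. $\square$

**Proof of the upper bounds in Theorems 3.1(2) and 3.3.** Suppose that $\lambda$ is bounded and $\theta(s)\le\kappa'(s+c_0)^\alpha$. Jensen's inequality gives
$$\int_0^TS\,\theta_K(S)\,dt\ge\frac{n^{1+1/\alpha}}{(\kappa'T)^{1/\alpha}}-c_0n.$$
By (4.2) and Lemma 4.1, $\int_0^T b_t^+\,dn_t\le n^2/2+Dn\le n^2+c\Xi^6$. The dark pool term of $J$ is at most $cTY\le cT(R+\Xi^3)$. Hence (4.4) implies
$$\overline V(T)\le\sup_{x,n\ge0}\left\{\iota n^2+3\sigma\sqrt T(x+n)^{3/2}+c(1+T)(1+x+n)-\frac{x^2}2-\frac{n^{1+1/\alpha}}{(\kappa'T)^{1/\alpha}}\right\}.$$
Use $(x+n)^{3/2}\le(1+\delta)n^{3/2}+c_\delta x^{3/2}$. For $\iota=0$ and $\alpha=2$, the supremum is finite when $3\sigma\sqrt{\kappa'}\,T<1$. Any $\kappa'>\kappa_2$ is allowed, which gives the bound in Theorem 3.1(2).

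Now let $T\ge1$ and $\alpha<2$. The terms in $x$ contribute $O(T^2)$. Balance each positive term in $n$ against one third of the negative term:

- $Tn$ contributes $O(T^{2+\alpha})$;
- $\sqrt T\,n^{3/2}$ contributes $O(T^{(4+\alpha)/(2-\alpha)})$;
- $n^2$, present only for type 1, contributes $O(T^{2/(1-\alpha)})$ when $\alpha<1$.

The exponents are listed in increasing order. This gives the upper bounds in Theorem 3.3. $\square$

## 5 Trading strategies for the lower bounds

This section will construct two families of strategies. Both make the sequence of spreads deterministic, so that only the prescribed values of $\theta$ matter.

### 5.1 Two trading plans

A *plan of scale $k$* opens with a purchase that widens the spread to $s_0\le k$. It then responds to each of the next $m\le2k$ arrivals, either by depleting one level or by leaving the quotes alone. Let $s_j$ be the spread after the $j$th response. Let $B_j$ be the number of bid arrivals minus the number of ask arrivals among the first $j$.

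Choose a delay $t_0>0$ with
$$t_0\Big(1+\max_{s\le4k}\theta(s)\Big)\le e^{-k}.$$
The opening purchase is made at time $t_0$. Each response is made either at once or $t_0$ after the arrival. A delayed response lets the old level be reset. Put $\eta=k^{-\beta/5}$, with $\beta>0$ as in (5.1) below.

**Plan A** follows a three-phase path. Put $s_0=\lceil vk\rceil$ and $m=\lfloor2k(1-A)\rfloor$. All responses are delayed. The $j$th response depletes the best ask if $k-j\ge s_0$, depletes the best bid if $k-j<\lceil wk\rceil$, and does nothing otherwise. Thus
$$s_j=\max\{\lceil wk\rceil,\min(s_0,k-j)\}.$$

A trader of type 1 also sells into the bid batches. With a mixed strategy, he sells $1-\eta$ shares to every bid batch born after time zero, at its birth. An internalizer using price switching fills the fraction $1-\eta$ of the old level at every bid arrival.

The *full* version of Plan A has two further features. It posts a hidden sell order while waiting for each arrival. It also fills all bid levels above the floor, $t_0$ after the last response.

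**Plan B** is a regular price switching strategy with constant spread $s_j=s$ and $m=2k-\lceil k^{2/3}\rceil$. The *active side* is the ask for $j\le k$ and the bid afterwards. The *surplus* is $1-Q^a$ while the ask is active, and $Q^b-1$ while the bid is active. The responses are as follows.

(a) If the arrival is on the other side, deplete the best level of the active side at once.

(b) If it is on the active side and the old level has positive surplus, fill the new level at once. The old batch survives.

(c) Otherwise, deplete the new level after the delay.

The *ideal run* of a plan has no arrivals during delays. The waiting time for arrival $j$ is exponential with rate $2\theta(s_{j-1})$, and its side is chosen by a fair coin. These variables are independent of each other and of the Brownian motions. The ideal run ignores the horizon, the floor as a restriction on trades, and depletions not made by the trader. Its volumes may therefore become negative.

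We consider sequences with $k\to\infty$ and horizons $T=T_k\le k$ bounded away from zero. For fixed $\beta,\delta>0$ we require
$$\theta(s_j)\ge k^\beta,\qquad \lambda(s_j)\le c\,\theta(s_j),\qquad \sum_{j<m}\frac1{2\theta(s_j)}\le(1-\delta)T.\tag{5.1}$$

**Lemma 5.1** *Assume (5.1). Outside an event whose probability decays faster than every power of $k$, the ideal run of either plan has the following properties:*

*(i) it ends before $T$;*

*(ii) $\max_j|B_j|\le k^{3/5}$;*

*(iii) each $\sigma W^i$ oscillates by less than $\eta$ during the life of any batch.*

*The exceptional event contributes $o(1)$ to $\mathbb E|C|$ and $\mathbb EI^2$. For all $K\ge4k$, the value $V_K(T)$ is at least the expected reward of the ideal run, less $o(1)$.*

**Proof.** The waiting times have means at most $k^{-\beta}$ and total mean at most $(1-\delta)T$. Bernstein's inequality gives (i). Hoeffding's inequality gives (ii).

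In Plan A, an arrival ends the batch on its own side. In Plan B, an arrival on the inactive side ends both current batches. A batch therefore lives through at most two runs of equal coin outcomes and two further arrivals. Outside an event of the stated probability, all runs have length at most $k^{\beta/8}$ and all waiting times are at most $k^{-3\beta/4}$. All lives are then shorter than $k^{-\beta/2}$ for large $k$. The Gaussian tail bound, summed over a covering of $[0,k]$ by intervals of this length, gives (iii).

All prices in the run have absolute value below $4k$. Let $Z$ be the sum of the absolute traded volumes. Its $L^4$ norm is at most a power of $k$, by (5.1) and the moment bounds for Brownian motion and Poisson variables. At every stage, $|C|+I^2\le c(kZ+Z^2)$. The Cauchy–Schwarz inequality bounds the contribution of the exceptional event.

In the actual book, let the trader follow the plan until it first departs from the ideal run, and then stop trading. A departure is an arrival during a delay, an unplanned depletion, a trade forbidden by the floor, or the end of the horizon. The first has probability $O(ke^{-k})$. Property (iii) excludes the second, and (i) excludes the fourth.

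For the third, the bid does not decrease before the last phase. During that phase, (ii) keeps it above $k(A-w)-O(k^{3/5})$ in Plan A, until the closing sale, and above $\frac12k^{2/3}-O(k^{3/5})$ in Plan B. Thus the floor is respected.

The actual trades can be coupled to form an initial segment of the ideal ones. The same Cauchy–Schwarz bound and Assumption 2.1 show that the expected rewards differ by $o(1)$. $\square$

### 5.2 Rewards of the plans

**Lemma 5.2** *Assume (5.1), and consider the ideal run of Plan A.*

*(1) In the full version, if $\lambda(s_j)/\theta(s_j)\to\rho$ uniformly in $j$, then $\mathbb EC=k^2(\Pi+o(1))$ and $\mathbb E|I|=O(k)$.*

*(2) For type 1 without the two further features,*
$$\mathbb EC=k^2\left(\Pi-\tfrac12(A-w)^2+o(1)\right),\qquad I/k\to3A-w-1\ \text{ in }L^2,$$
*where $\Pi$ is computed with $\rho=0$.*

**Proof.** After the $j$th response, each quote differs from its mean by $B_j/2$. The means are $ka(u)+O(1)$ and $kb(u)+O(1)$, with $u=j/(2k)$.

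Work on the event (i)–(iii). Up to parameter $u$, each side has $ku+o(k)$ arrivals, uniformly in $u$. Every depleted batch yields $1+O(\eta)$ shares. By (4.1), the cash from depleted batches is
$$-k^2\left(\frac{A^2}2+\frac{b_*^2}2+\int_0^{1-A}s(u)\,du+o(1)\right),$$
where $b_*=0$ in the full version and $b_*=A-w$ otherwise.

For type 1, each bid arrival, except possibly the first, resets a batch to which $1+O(\eta)$ shares are sold. These sales bring $k^2(\int_0^{1-A}b(u)\,du+o(1))$. Premiums total $O(k)$.

In the full version, the expected number of hidden sales in waiting time $j$, given the past, is $\lambda(s_{j-1})/(2\theta(s_{j-1}))$. Hence their expected total number is $O(k)$, and their expected proceeds are
$$k^2\left(\frac\rho2\int_0^{1-A}(a(u)+b(u))\,du+o(1)\right).$$
Adding these terms gives both cash formulae.

In case (2), depleted batches contribute $k(2A-w)+o(k)$ to the inventory, and reset batches contribute $-k(1-A)+o(k)$. Lemma 5.1 handles the exceptional event. $\square$

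**Lemma 5.3** *Assume (5.1) and put $\vartheta=\theta(s)$. The expected reward of the ideal run of Plan B is at least*
$$(1-o(1))\frac{\sigma k^2}{32\sqrt\vartheta}-ks-c(s^2+k^{4/3}).$$

**Proof.** Write the volume of the $j$th response as $1-\zeta_j$ for a purchase and $1+\zeta_j$ for a sale. Let $\pi_j$ be its price. Apart from a centered term due to the opening delay, the cash is the cash with unit volumes plus $\sum_j\zeta_j\pi_j$.

The side of each arrival is a fair coin, so its coordinate $y^i(t-)$ has conditional mean $s/2$. The final quotes have second moments $O(s^2+k^{4/3})$. By (4.1), the expected cash with unit volumes is at least $-ks-c(s^2+k^{4/3})$.

Let $U_j$ be the surplus at the start of waiting time $j$, and let $\chi_j$ be its increment during that time. The variable $\chi_j$ is independent of the past and of the coin. It has a symmetric Laplace law with
$$\mathbb E\chi_j^2=\frac{\sigma^2}{2\vartheta},\qquad \mathbb E\chi_j^+=\frac\sigma{4\sqrt\vartheta}.$$
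We have $U_1=0$. For $j\ne k$, the next surplus $U_{j+1}$ is $0$ in case (a) and $(U_j+\chi_j)^+$ otherwise. At the change of sides, $\mathbb EU_{k+1}^2\le c/\vartheta$, because the bid batch has mean age $O(1/\vartheta)$. It follows that $\mathbb EU_j^2\le c/\vartheta$ for all $j$, and that $U_j\ge0$ for $j\ne k+1$.

In case (a), $\zeta_j=U_j+\chi_j$. In case (b), $\zeta_j=0$. In case (c), $\zeta_j$ is a centered Brownian increment over the delay. Therefore $\|\zeta_j\|_2\le c/\sqrt\vartheta$ for all $j$, and
$$\mathbb E\zeta_j=\frac12\mathbb EU_j\ge\frac14\mathbb E\chi_{j-1}^+=\frac\sigma{16\sqrt\vartheta},\qquad j\notin\{1,k+1,k+2\}.$$
Moreover, $\pi_j=\bar\pi_j+B_j/2$, where $\bar\pi_j$ is deterministic and $\frac12\min(j,2k-j)\le\bar\pi_j\le4k$. Since $\|B_j\|_2\le\sqrt{2k}$,
$$\mathbb E\sum_j\zeta_j\pi_j\ge\frac\sigma{32\sqrt\vartheta}\sum_{j\le m}\min(j,2k-j)-\frac{ck^{3/2}}{\sqrt\vartheta}=(1-o(1))\frac{\sigma k^2}{32\sqrt\vartheta}.$$

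Finally, $I=s+\lceil k^{2/3}\rceil-\sum_j\zeta_j$ up to a term bounded in $L^2$. Hence
$$\mathbb EF(I)\ge-c\left(s^2+k^{4/3}+k^2/\vartheta\right).$$
The last term is $o(k^2/\sqrt\vartheta)$, because $\vartheta\to\infty$. $\square$

### 5.3 Proofs of the lower bounds

**Proof for Theorem 3.2.** Suppose $\kappa T>\tau$. By Lemma 4.2(1), there is a three-phase path with $\Pi>0$ and $\Theta<\kappa T$. For its Plan A, the sum in (5.1) converges to $\Theta/\kappa$. Thus (5.1) holds with $\beta=1/2$.

Use the full version. Since $F$ has linear growth, Lemmas 5.1 and 5.2(1) give $V_K(T)\ge k^2(\Pi-o(1))$ for $K\ge4k$. $\square$

**Proof for Theorems 3.1(1) and 3.3(1).** Here $\rho=0$, $p=1$ and $q=2$. Take $v=w$, so that Plan A has the constant spread $s=\lceil wk\rceil$. Every large integer $s$ occurs for some $k$, and the sum in (5.1) is at most $\Theta s/\theta(s)$.

Choose $w=1/11$ and $A=4/11$. Then
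$$\Theta=7,\qquad \Pi-\tfrac12(A-w)^2=\frac1{121},\qquad 3A-w-1=0.$$
Under (5.1), Lemma 5.2(2) gives $\mathbb EC\sim s^2$ and $\mathbb EI^2=o(s^2)$. The expected reward is therefore asymptotic to $s^2$.

If $\kappa_1T>7$, then (5.1) holds with $\beta=1/2$ along a sequence $s\to\infty$, and $\overline V(T)=\infty$.

If $\theta(s)\asymp s^\alpha$ with $0<\alpha<1$, let $T\to\infty$ and take $s=\lfloor c_1T^{1/(1-\alpha)}\rfloor$ with $c_1>0$ small. Then (5.1) holds with $\beta=\alpha/2$, and $\overline V(T)\ge cT^{2/(1-\alpha)}$.

When $F$ has linear growth, we may instead use the full version with $A=2w$. It has $\Pi=(1-6w-w^2)/4$ and $\Theta=1/w-2$. As $w$ increases to $\sqrt{10}-3$, the payoff stays positive and $\Theta$ decreases to $1+\sqrt{10}$. Lemma 5.2(1) gives the remaining assertion. $\square$

**Proof for Theorems 3.1(2) and 3.3(2).** Use Plan B with $\vartheta=\theta(s)$ and $k=\lfloor(1-\delta)\vartheta T\rfloor$. We choose $s\to\infty$ so that
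$$(1-\delta)\,\sigma\sqrt\vartheta\,T\ge32(1+\delta)s.\tag{5.2}$$
If $T$ is fixed and $\sigma\sqrt{\kappa_2}\,T>32$, this is possible along a sequence, for small $\delta$. If $\theta(s)\asymp s^\alpha$ with $0<\alpha<2$ and $T\to\infty$, take $s=\lfloor c_1T^{2/(2-\alpha)}\rfloor$ with $c_1>0$ small.

In both cases $\vartheta$ exceeds a fixed positive power of $k$, and $s\le ck/\sqrt\vartheta=o(k)$. Thus the plan is defined and (5.1) holds.

The leading term in Lemma 5.3 has order $k^{3/2}\sqrt T$. By (5.2), it is at least $(1+\delta-o(1))ks$. The terms $s^2$ and $k^{4/3}$ are negligible in comparison. Hence, for $K\ge4k$,
$$V_K(T)\ge c_\delta\,\vartheta^{3/2}T^2,\qquad c_\delta>0.$$
In the first case this tends to infinity. In the second it has order $T^{2+3\alpha/(2-\alpha)}=T^{(4+\alpha)/(2-\alpha)}$. $\square$
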